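# A SHORT CONVERGENCE PROOF FOR A FAMILY OF DERIVATIVE-FREE OPTIMAL METHODS

Claude

*Autonomous unpublished manuscript*

**Abstract** — We give a short proof of the theorem of Khattri and Agarwal that their derivative-free family converges locally to a simple zero with order at least four. One interpolation formula, evaluated at four points, expresses the new error exactly, and the error constant follows from leading terms alone. Three derivatives suffice for the order and the constant. The remainder $O(e_n^5)$ holds if, in addition, the fourth derivative exists at the zero, as the original proof assumes. An example shows that three continuous derivatives do not suffice for this remainder.

**2020 Mathematics Subject Classification:** 65H05, 65D05.

**Keywords:** iterative methods, derivative-free, convergence order, error equation, divided differences.

## 1. Introduction

Kung and Traub [3] conjectured that an iteration without memory which uses $d$ evaluations per step has order at most $2^{d-1}$. A recent preprint of Colbrook [1] presents a proof. Methods attaining the bound are called optimal. For $d=2$, a derivative-free example is the Steffensen method

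$$x_{n+1}=x_n-\frac{f(x_n)^2}{f(x_n)-f(x_n-f(x_n))}. \tag{1.1}$$

For $d=3$, Khattri and Agarwal [2] constructed an optimal family with three parameters. They obtain its error equation through six successive series expansions. Related schemes with general weight functions appear in [4, 6, 7], and the analyses of them known to us also proceed by series substitution.

The purpose of this paper is to replace that computation by an exact identity. The use of interpolation remainders for such a purpose is classical [3, 9]. The closest earlier works are Sidi's divided-difference analysis of the Steffensen method [8], which corresponds to Eq. (2.5) below, and the interpolatory methods of Ren et al. [5] and Zheng et al. [10]. Our contribution is to use a single interpolation formula to factor both the ratios in the weight and the correction which the weight multiplies. The only cancellation left is $(1-z)(1+z)=1-z^2$.

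## 2. Methods and convergence analysis

Let $\alpha_1,\alpha_2$ and $\beta\neq0$ be real. The family of [2] can be written as

$$\begin{cases} w_n=x_n-\beta f(x_n),\\[1mm] y_n=x_n-\dfrac{f(x_n)}{\Phi_n},\\[3mm] x_{n+1}=y_n-\dfrac{f(y_n)}{\Phi_n}\left(1+u_n+v_n+\alpha_1u_n^2+\alpha_2v_n^2\right),\end{cases} \tag{2.1}$$

where

$$\Phi_n=\frac{f(x_n)-f(w_n)}{x_n-w_n},\qquad u_n=\frac{f(y_n)}{f(x_n)},\qquad v_n=\frac{f(y_n)}{f(w_n)}.$$

As usual, if $x_n$ or $y_n$ is an exact zero of $f$, the iteration remains at that zero.

We use the textbook properties of divided differences, with repeated nodes allowed. If $f$ is $k$ times differentiable, then $f[t_0,\dots,t_k]$ is symmetric in its nodes and satisfies the recurrence

$$(t_k-t_0)\,f[t_0,\dots,t_k]=f[t_1,\dots,t_k]-f[t_0,\dots,t_{k-1}].$$

It also has the mean value property: it equals $f^{(k)}(\xi)/k!$ for some $\xi$ in the smallest interval containing the nodes.

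**Theorem 2.1.** *Let $f$ be a real function, three times differentiable on an open interval $\mathbf D$, with a simple zero $\gamma\in\mathbf D$. Put*

$$e_n=x_n-\gamma,\qquad c_k=\frac{f^{(k)}(\gamma)}{k!},\qquad A=\frac{c_2}{c_1},\qquad B=\frac{c_3}{c_1},\qquad \lambda=1-\beta c_1.$$

*For all real $\alpha_1,\alpha_2$ and $\beta\ne0$, and for $x_0$ sufficiently close to $\gamma$, the iteration (2.1) is well defined and converges to $\gamma$ with order at least four. More precisely,*

$$e_{n+1}=Ke_n^4+o(e_n^4), \tag{2.2}$$

*where*

$$K=\lambda A\Big[\big((1+\lambda)^2-\alpha_1\lambda^2-\alpha_2\big)A^2+\lambda(A^2-B)\Big]. \tag{2.3}$$

*If $f'''(t)-f'''(\gamma)=O(t-\gamma)$, and in particular if $f^{(4)}(\gamma)$ exists, the remainder in (2.2) is $O(e_n^5)$.*

*Proof.* Replacing $f(t)$ by $f(t+\gamma)/c_1$ and $\beta$ by $\beta c_1$ only translates the iterates, and it preserves $A,B,\lambda$. So assume $\gamma=0$ and $c_1=1$. Drop the index $n$, write $x_+$ for $x_{n+1}$, and let $x\ne0$ be small. Since $f(x)=x+O(x^2)$, we have

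$$w=\lambda x+O(x^2)\ne x,\qquad \Phi=f[x,w]=1+O(x),\qquad y=O(x^2).$$

*The exact error.* Because $f(x)=\Phi\,(x-y)$, Newton's interpolation formula with nodes $x,w$ reads

$$f(t)=\Phi\,(t-y)+f[x,w,t]\,(t-x)(t-w). \tag{2.4}$$

Put

$$p=\frac{f[x,w,0]}{\Phi},\qquad q=\frac{f[x,w,y]}{\Phi},\qquad s=\frac{f[x,w,y,0]}{\Phi},$$

so that $q=p+sy$ by the recurrence. Setting $t=0$ in (2.4) gives

$$y=p\,xw. \tag{2.5}$$

At $t=x,w,y$, the same formula shows that $f/\Phi$ takes the values $x-y$, $w-y$ and $q(x-y)(w-y)$. Hence

$$u=q(w-y),\qquad v=q(x-y). \tag{2.6}$$

(If $f(w)=0$, then $y=w$ and $f(y)=0$. In that case we define $v$ by (2.6), which does not affect $x_+=y$.) Since $qxw=(p+sy)xw=y(1+sxw)$, we obtain

$$\frac{f(y)}{\Phi}=qxw-y(u+v)-qy^2=y\,(1-u-v-\delta),\qquad\text{where}\quad \delta=qy-sxw. \tag{2.7}$$

The last step of (2.1) is therefore

$$x_+=y\Big[1-(1-u-v-\delta)\big(1+u+v+\alpha_1u^2+\alpha_2v^2\big)\Big]. \tag{2.8}$$

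*The leading terms.* By the mean value property, $p$ and $q$ equal $A+O(x)$. Under the additional hypothesis on $f'''$, the same property gives $s=B+O(x)$.

Without that hypothesis we still have $s=B+o(1)$. Indeed, $r(t)=f(t)-At^2-Bt^3$ satisfies $r''(t)=o(t)$, so its second divided differences on the nodes $x,w,y,0$ are $o(x)$. The two extreme nodes are at least $|x|$ apart, so the recurrence gives $\Phi s-B=r[x,w,y,0]=o(1)$.

Now (2.5), (2.6) and the definition of $\delta$ give

$$\begin{aligned} y&=\lambda Ax^2+O(x^3), & u&=\lambda Ax+O(x^2),\\ \delta&=\lambda(A^2-s)x^2+O(x^3),\qquad & v&=Ax+O(x^2).\end{aligned}$$

Thus (2.8) becomes

$$\begin{aligned}x_+&=y\Big[(u+v)^2-\alpha_1u^2-\alpha_2v^2+\delta+O(x^3)\Big]\\ &=Kx^4+\lambda^2A\,(B-s)\,x^4+O(x^5).\end{aligned} \tag{2.9}$$

The two estimates for $s$ give the two stated remainders. In particular, $|x_+|\le|x|/2$ for all small $x$, so iterates that start near the zero stay near it and converge. □

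The constant (2.3) is the one in [2, Theorem 2.1]. Indeed, with $b=\beta c_1$, substituting $\lambda=1-b$ gives

$$K=\frac{c_2}{c_1^3}\Big[-(1-b)^2c_1c_3+\big((\alpha_1-1)b^3+(6-3\alpha_1)b^2+(3\alpha_1+\alpha_2-10)b+5-\alpha_1-\alpha_2\big)c_2^2\Big],$$

which is the coefficient printed there, after cancelling the factor 12. The weight in (2.1) is $1+O(e_n)$, so the quotient of $\Phi_n$ by the weight, denoted by $\Psi$ in [2], is also well defined.

Equation (2.7) also shows the relation to the earlier work. The quantity $\Phi(1-u-v)$ equals $f[x,y]+f[w,y]-f[x,w]$, the slope at $y$ of the parabola interpolating $f$ at $x,w,y$. This is the slope on which the methods of [5, 10] are built. The weight in (2.1) agrees with $1/(1-u-v)$ to first order.

The next section illustrates the identity and draws two further consequences from it. None of this is needed for Theorem 2.1.

## 3. Numerical examples

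Identity (2.7) is exact, so it can be checked in rational arithmetic, even far from the zero. Table 3.1 does this for

$$f_1(t)=t+t^2,\qquad f_2(t)=t+t^2+t^3,\qquad \gamma=0.$$

Table 3.1. **The two sides of identity (2.7)**

| $f$ | $\beta$ | $x$ | $w$ | $y$ | $u$ | $v$ | $\delta$ | $f(y)/\Phi$ | $y(1-u-v-\delta)$ |
|---|---|---|---|---|---|---|---|---|---|
| $f_1$ | $1$ | $1/2$ | $-1/4$ | $-1/10$ | $-3/25$ | $12/25$ | $-2/25$ | $-9/125$ | $-9/125$ |
| $f_2$ | $2/3$ | $1$ | $-1$ | $-1/2$ | $-1/8$ | $3/8$ | $3/8$ | $-3/16$ | $-3/16$ |

### 3.1. Convergence enhancement through the choice of parameters

Let $f$ be three times differentiable as in Theorem 2.1, and fix $\beta=1/c_1$, so that $\lambda=0$. In the normalization of the proof, $w=x-f(x)=-Ax^2+O(x^3)$. Equations (2.5)–(2.7) then give

$$y=-A^2x^3+O(x^4),\qquad u=O(x^2),\qquad v=Ax+O(x^2),\qquad \delta=O(x^3).$$

The first line of (2.9) yields

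$$e_{n+1}=(\alpha_2-1)\left(\frac{c_2}{c_1}\right)^4e_n^5+O(e_n^6). \tag{3.1}$$

The order is therefore at least five, and at least six when $\alpha_2=1$. These orders were found in [2], where the coefficient in Eq. (3.2) is printed with the opposite sign.

### 3.2. Dependence of the remainder on smoothness

The statement of [2, Theorem 2.1] mentions three derivatives, whereas its proof uses $c_4$. Some hypothesis beyond three derivatives is necessary for the remainder $O(e_n^5)$. Consider the $C^3$ function

$$f(t)=t+t^2+|t|^{7/2}, \tag{3.2}$$

with $\gamma=0$, $\beta=-1$ and $\alpha_1=\alpha_2=1$. Here $A=1$, $B=0$, $\lambda=2$ and $K=12$. Since $K>0$, iterates starting from a small $x_0>0$ remain positive.

As $x\to0^+$, the nodes $w\sim2x$ and $y\sim2x^2$ are positive. With $g(t)=t^{5/2}$, homogeneity gives

$$\Phi s=g[x,w,y]=x^{1/2}\,g[1,w/x,y/x]\sim x^{1/2}\,g[1,2,0]=(2\sqrt2-1)\,x^{1/2}.$$

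By (2.9),

$$e_{n+1}-12e_n^4\sim-4(2\sqrt2-1)\,e_n^{9/2},$$

which is not $O(e_n^5)$. Thus Theorem 2.1 gives the full error equation of [2] under the smoothness used in its proof. With three derivatives only, the order and the constant remain valid, but the remainder $O(e_n^5)$ can fail.
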